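\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hc}{\hat c}
\newcommand{\tail}{\bar\Phi}

\title{Tight Bit Bounds for Labeling Approximation-Stable\\ Euclidean Data with Large Clusters on Many Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Euclidean $k$-median and $k$-means when the data is spread over $s$ machines and each machine must output the cluster labels of its own points. For $(1+\alpha,\eps)$-approximation stable inputs, Awasthi, Bakshi, Balcan, White and Woodruff gave protocols that send $\tilde O(sk)$ points, and lower bounds of $\Omega(sk)$ bits. They asked whether $o(sk)$ communication suffices when all clusters are large.

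We show that it does not, and that the number of bits depends on the stability. Suppose that a $\delta\ge\eps$ fraction of the points may be mislabeled, that $\delta+\eps/\alpha$ is at most a small constant times $1/k$, and that $k$ exceeds a constant. Put $\omega=\eps/(\alpha\delta)$. In dimension $\mathrm{poly}(\omega,\log k)$, every protocol communicates
\[
\Omega\big(sk(1+\omega^2\log k)\big)\text{ bits for $k$-median},\qquad
\Omega\big(sk(1+(\omega+\omega^2)\log k)\big)\text{ bits for $k$-means},
\]
even on nearly balanced instances and with any number of rounds.

For $\delta\ge2\eps$ and large clusters we match both bounds up to a constant factor, apart from an additive sampling cost that is of lower order when $s$ and $k$ are large. The protocol uses unbounded local computation. In this regime, error $2\eps$ can be reached with $O(sk)$ bits exactly when $\alpha=\Omega(\sqrt{\log k})$ for $k$-median, and exactly when $\alpha=\Omega(\log k)$ for $k$-means.
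\end{abstract}

\section{Introduction}

In many uses of clustering, the centers are only a means of obtaining labels. The user wants to know which records belong together, and hopes that a good $k$-median or $k$-means solution will reveal this. Approximation stability \cite{BBG} turns this hope into an assumption: every $(1+\alpha)$-approximate clustering differs from the optimal one on less than an $\eps$ fraction of the points.

When the data is divided among $s$ machines, the labels are needed where the points are stored. They must also mean the same thing on all machines. Awasthi, Bakshi, Balcan, White and Woodruff \cite{ABBWW} studied this problem. For stable $k$-median instances with large clusters, they obtain error $O(\eps)$ by communicating $\tilde O(sk)$ points. They also prove lower bounds of $\Omega(sk)$ bits, none of which grows as the stability weakens.

Two questions remain. First, their lower bounds use clusters holding an $O(1/(sk))$ fraction of the points, or make no stability promise, or demand error below $\eps/4$. For large clusters, the coordinator alone can learn a good classifier from a small sample, and \cite[Appendix A]{ABBWW} asks whether all points can then be labeled with $o(sk)$ communication. Second, a point in high dimension takes many bits to send, so counting points leaves the bit complexity open. We answer both questions for Euclidean data.

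\subsection{Our contributions}

Let $p=1$ for $k$-median and $p=2$ for $k$-means. Let $\delta$ be the fraction of points that may be mislabeled, and define
\[
\omega=\frac{\eps}{\alpha\delta},\qquad \Psi=1+\big(\omega^2+\omega^{2/p}\big)\log k .
\]
Throughout, $k$ is at least an absolute constant.

\begin{enumerate}
\item In Section \ref{sec:upper}, we give a constant-round protocol for stable instances of $n$ points in $\{-\Delta,\dots,\Delta\}^d$, with $\eps n\ge1$, whose clusters have size $\Omega((1+1/\alpha)^p\eps n)$. For $\delta\ge2\eps$ it sends
\[
O\big(sk\Psi+s\log(nd\Delta)+\eps^{-1}d\log\Delta\log k\big)
\]
bits. The first term dominates when $s\ge\eps^{-1}d\log\Delta$ and $k\ge\log(nd\Delta)$. We make no claim about running time.

\item In Section \ref{sec:lower}, we prove our main result, a lower bound of $\Omega(sk\Psi)$ bits. It holds whenever $\eps\le\delta$ and $\delta+\eps/\alpha\le c_0/k$ for a small constant $c_0$, in dimension $\mathrm{poly}(\omega,\log k)$. All clusters of the hard instances have size within $1\%$ of $n/k$. Since $\Psi\ge1$, the answer to the question of \cite{ABBWW} is negative for every $\alpha$. The bound persists with any number of outliers.

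\item In Appendix \ref{sec:local}, we consider \emph{locally consistent} clustering \cite{ABBWW}, where each machine may use its own names for the clusters. When $\omega$ is above a large constant, the lower bound is unchanged. When $\omega$ is below a small constant, the term $sk\Psi$ disappears from the upper bound. So for small $\omega$, this term is the cost of agreeing on names.
\end{enumerate}

If $\delta\ge2\eps$ and $\delta+\eps/\alpha^p$ is at most a small constant times $1/k$, the hard instances satisfy the hypotheses of the protocol. The two bounds then match whenever the term $sk\Psi$ dominates. For $\delta=2\eps$, the number of bits per machine and cluster is as follows, up to constant factors.

\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\alpha\le1$&$1\le\alpha\le\sqrt{\log k}$&$\sqrt{\log k}\le\alpha\le\log k$&$\alpha\ge\log k$\\
\midrule
$k$-median&$(\log k)/\alpha^2$&$(\log k)/\alpha^2$&$1$&$1$\\
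$k$-means&$(\log k)/\alpha^2$&$(\log k)/\alpha$&$(\log k)/\alpha$&$1$\\
\bottomrule
\end{tabular}
\end{center}

For every constant $\alpha$, however large, the answer is therefore $\Theta(sk\log k)$. Between $\alpha=1$ and $\alpha=\log k$, the problem is a noise-tolerant form of minimal perfect hashing. In that range a machine receives fewer bits per cluster than it takes to write down a label.

\subsection{Related Work}

Distributed clustering protocols based on small summaries appear in \cite{BEL,GLZ}. Chen, Sun, Woodruff and Zhang \cite{CSWZ} proved an $\Omega(sk)$ lower bound for approximating the cost. To our knowledge, $\Omega(sk)$ is also the strongest published bound for the problem studied here. Recently, Cohen-Addad, Wang, Woodruff and Zhou \cite{CWWZ} showed that the coordinator can obtain a $(1+\alpha)$-coreset with $\tilde O(sk+dk/\alpha^4+dk\log(n\Delta))$ bits, for $\alpha<1$ and $p\le2$. In their bound the accuracy does not multiply $s$. Our lower bound shows that this feature cannot be kept once the machines need labels, even on stable inputs.

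Indyk and Wagner \cite{IW} study sketches of $k$ points that answer $(1+\gamma)$-approximate nearest neighbor queries. With polynomially bounded coordinates and inverse-polynomial failure probability, they show that $\Omega(\gamma^{-2}k\log k)$ bits are necessary and $O(\gamma^{-2}k\log k\log(1/\gamma))$ suffice. Our bounds for large $\omega$ are analogues of these. The sign sketch of Lemma \ref{lem:fine} follows the single-scale approach of \cite{KOR}. Fixing the centers by planting many copies of them is standard; see for example \cite{DDWY}.

For small $\omega$, the closest problems are perfect hashing, where $\Theta(k)$ bits name $k$ exact keys \cite{FK}, and extracting common random bits from correlated strings \cite{BM,GR}. We take the use of hypercontractivity from the latter works. Related noise-stability arguments give lower bounds for locality-sensitive hashing \cite{OWZ}. The new difficulty is that our parties hold \emph{unordered} sets and may err on a constant fraction of them. Lemma \ref{lem:coarse} combines Gaussian filters, as in \cite{BDGL}, with the hashing idea of sending the index of the first random table that works. Robust set reconciliation \cite{MM} also concerns two nearby point sets, but its goal is to transfer points.

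\section{Preliminaries}

The input is a multiset $V$ of $n$ points in $\{-\Delta,\dots,\Delta\}^d$, where $\Delta\ge2$. Norms are Euclidean and $\log$ is in base two. A \emph{labeling} is a map $\ell:V\to[k]$. Its cost is
\[
\cost(\ell)=\min_{c_1,\dots,c_k\in\mathbb R^d}\ \sum_{v\in V}\|v-c_{\ell(v)}\|^p .
\]
We fix an optimal labeling $\ell^*$, with clusters $C_1^*,\dots,C_k^*$ and cost $\OPT$. Let $\dist(\ell,\ell^*)$ be the minimum, over permutations $\pi$ of $[k]$, of the number of points with $\ell(v)\ne\pi(\ell^*(v))$. We call $\ell$ \emph{$\delta$-close} if $\dist(\ell,\ell^*)<\delta n$.

\begin{definition}[approximation stability \cite{BBG}]
An instance is \emph{$(1+\alpha,\eps)$-stable} if every labeling of cost at most $(1+\alpha)\OPT$ is $\eps$-close.
\end{definition}

We use the coordinator model with public randomness. The points are split arbitrarily among $s$ machines, and each machine has a private channel to the coordinator. The history of a channel determines whose turn it is to write on it. All parameters are known to everyone, but $\OPT$ is not. At the end, each machine outputs labels for its own points. A protocol must produce a $\delta$-close labeling with probability at least $2/3$ on every promised input. Its communication is the worst-case total number of bits.

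Besides the Chernoff, Hoeffding and Bernstein inequalities \cite{Ver}, we use three facts.

\begin{fact}[Schoenberg \cite{Sch}]\label{fact:kernel}
For $R>0$ and $q\in\{1,2\}$, the kernel $\kappa(x,y)=\exp(-\|x-y\|^q/R^q)$ is positive definite. Hence there is a centered Gaussian field $G$ on the grid with $\E[G(x)G(y)]=\kappa(x,y)$.
\end{fact}

\begin{fact}[hypercontractivity {\cite[Section 10.1]{OD}}]\label{fact:hyper}
Let $0\le\rho\le1$. Let $U$ be uniform on a cube $\{\pm1\}^N$, and obtain $U'$ by flipping each coordinate independently with probability $(1-\rho)/2$. For sets $A,B$ of densities $\mu(A),\mu(B)$,
\[
\Pr[U\in A,\ U'\in B]\le(\mu(A)\mu(B))^{1/(1+\rho)}.
\]
\end{fact}

\begin{fact}[concentration on the cube \cite{McD}]\label{fact:blow}
If $F\subseteq\{0,1\}^t$ has density at least $e^{-\xi^2t/2}$, then all but an $e^{-\xi^2t/2}$ fraction of the cube is within Hamming distance $\xi t$ of $F$.
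\end{fact}

\section{Distributed Labeling under Approximation Stability}\label{sec:upper}

In this section we give the protocol that matches our lower bound.

\begin{theorem}\label{thm:upper}
There are absolute constants $K,k_0$ such that the following holds. Let $k\ge k_0$, $2\eps\le\delta\le1$ and $\eps n\ge1$. On every $(1+\alpha,\eps)$-stable instance with $|C_i^*|\ge K(1+1/\alpha)^p\eps n$ for all $i$, Algorithm 1 outputs a $\delta$-close labeling with probability at least $2/3$. It communicates
\[
O\big(sk\Psi+s\log(nd\Delta)+\eps^{-1}d\log\Delta\log k\big)\text{ bits.}
\]
\end{theorem}

The coordinator estimates the centers from a sample and sends every machine the same short description of a classifier. When $\omega$ is small, we can afford to mislabel the points that are far from their centers, and a coarse classifier suffices. When $\omega$ is large, the classifier must compare nearly equal distances. Below, $\omega_0$ is a small absolute constant, and $d(v,\hat C)$ is the distance from $v$ to a set $\hat C$.

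\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1}: Distributed labeling under $(1+\alpha,\eps)$-approximation stability
\begin{enumerate}
\item The machines report how many points they hold. The coordinator collects independent uniform samples $S_1,S_2$ of $V$, with replacement, of sizes $T_1=\lceil8\eps^{-1}\ln(100k)\rceil$ and $T_2=\lceil400/\delta\rceil$.
\item It finds the set $\hat C$ of $k$ points of $S_1$ that minimizes $\sum_{v\in S_1}d(v,\hat C)^p$. Let $D$ be the largest power of two not exceeding the minimum distance within $\hat C$.
\item If $\omega\le\omega_0$, it sends all machines $D$ and the classifier of Lemma \ref{lem:coarse}, with $b=\Theta(1+\omega^{2/p}\log k)$.
\item Otherwise, let $R$ be the smallest integer power of two with $R^p\ge\max\{1/n,\ \sum_{v\in S_2}d(v,\hat C)^p\}$. It sends all machines $R$ and the classifier of Lemma \ref{lem:fine}, with $\gamma=\Theta(1/(1+\omega))$.
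\item Each machine applies the classifier to its points.
\end{enumerate}
\end{minipage}}
\end{center}

We begin with the structure of stable instances, adapting the argument of \cite{BBG}. Let $c_1,\dots,c_k$ be the optimal centers, let $\mu=\lceil\eps n\rceil\le2\eps n$, and let $M=\alpha\OPT/\mu$. Since $\omega\le1/\alpha$, the hypotheses give
\begin{equation}\label{eq:M}
\OPT\le2\omega M\delta n,\qquad \frac{\OPT}{|C_i^*|}\le\frac{2M}{K(1+\omega)^{p-1}} .
\end{equation}
Call $v\in C_i^*$ \emph{clear} if $\|v-c_j\|^p>\|v-c_i\|^p+M$ for all $j\ne i$.

\begin{lemma}\label{lem:struct}
Fewer than $\eps n$ points are not clear, and $\|c_i-c_j\|^p>M/4$ for $i\ne j$. With probability at least $0.95$, the points of $\hat C$ can be indexed as $\hc_1,\dots,\hc_k$ so that
\[
\eta^p:=\max_i\|\hc_i-c_i\|^p\le\frac{1000M}{K(1+\omega)^{p-1}},\qquad D^p\ge\frac M{64},\qquad \sum_{v}\|v-\hc_{\ell^*(v)}\|^p\le1002\,\OPT .
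\]
\end{lemma}

\begin{proof}
Suppose that $\mu$ points are not clear, and move each of them to its second-closest center. The cost rises by at most $\mu M=\alpha\OPT$. Every cluster has at least $2\mu$ points, so the new labeling is at distance $\mu$ from $\ell^*$. This contradicts stability.

By \eqref{eq:M}, at least half of $C_i^*$ satisfies $\|v-c_i\|^p\le M/2$, and one such $v$ is clear. For it,
\[
M<\|v-c_j\|^p-\|v-c_i\|^p\le\|v-c_i\|^p+2\|c_i-c_j\|^p ,
\]
which gives the separation.

With probability at least $0.99$, each $C_i^*$ receives at least $T_1|C_i^*|/(2n)$ points of $S_1$. With probability at least $0.96$, the optimal centers cost at most $25T_1\OPT/n$ on $S_1$. Moving each center to its closest sample point at most doubles distances, so $\hat C$ costs at most $100T_1\OPT/n$ on $S_1$. For $v\in S_1\cap C_i^*$ we have $d(c_i,\hat C)^p\le2\|v-c_i\|^p+2d(v,\hat C)^p$. Summing over $S_1$ gives
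\[
\sum_i|C_i^*|\,d(c_i,\hat C)^p\le500\,\OPT .
\]
Let $\hc_i$ be the point of $\hat C$ closest to $c_i$. The first and third bounds now follow from \eqref{eq:M} and the triangle inequality. For large $K$, $\eta$ is less than a quarter of the minimum distance between optimal centers. So the $\hc_i$ are distinct and $D\ge\frac14(M/4)^{1/p}$.
\end{proof}

Next we construct the coarse classifier. Sending a hash value for each center would cost $k\log k$ bits. Instead, the coordinator searches the public randomness for a table of filters in which every center passes exactly one filter, with room to spare. The extra room determines both the noise tolerance and the length of the search.

\begin{lemma}\label{lem:coarse}
There is an absolute constant $A\ge1$ with the following property. Let $\hc_1,\dots,\hc_k$ be grid points at pairwise distance at least $D$, and let $1\le b\le\ln k$. The coordinator can send a message that has $O(kb)$ bits with probability at least $0.99$. Together with $D$ and the public randomness, it determines a map $f$ from the grid to $[k]$ such that the labels $f(\hc_i)$ are distinct and, for all $v$ and $i$,
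\[
\Pr[f(v)\ne f(\hc_i)]\le A\cdot\frac{\ln k}{b}\cdot\frac{\|v-\hc_i\|^2}{D^2}.
\]
\end{lemma}

\begin{proof}
We use Gaussian fields with covariance $\kappa(x,y)=\exp(-3\|x-y\|^2/D^2)$, so that $\kappa(\hc_i,\hc_j)\le1/20$ for $i\ne j$. Let $\tail$ be the standard normal upper tail, and set
\[
\theta=10\sqrt{\ln k},\qquad g=b/\theta\le\theta/100,\qquad\beta=\theta+2g,\qquad J=\lfloor1/\tail(\theta)\rfloor\ge k^{50}.
\]
A field $G$ is \emph{silent} if $G(\hc_i)<\theta$ for all $i$. It \emph{marks} $i$ if $G(\hc_i)\in[\beta,2\beta]$ and $G(\hc_j)<\theta$ for all $j\ne i$. A \emph{table} consists of $J$ independent fields, each with an independent uniform color in $[k]$. A table is \emph{good} if each $i$ is marked by exactly one field, these $k$ markers have distinct colors, and all other fields are silent.

The public randomness lists independent tables, and the coordinator sends the index of the first good one. Let $f(v)$ be the color of the field in that table with the largest value at $v$. Then $f(\hc_i)$ is the color of the marker of $i$.

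\emph{Length.} Given $G(\hc_j)=z$, the value $G(y)$ is normal with mean $\kappa(y,\hc_j)z$ and variance at most one. Hence
\begin{equation}\label{eq:far}
\Pr[G(y)\ge\theta\mid G(\hc_j)=z]\le e^{-\theta^2/8}\le k^{-12}\qquad\text{if }\kappa(y,\hc_j)\le\tfrac15\text{ and }z\in[\beta,2\beta].
\end{equation}
So a field with $G(\hc_j)\in[\beta,2\beta]$ marks $j$ with conditional probability at least $1/2$. Since $\beta^2-\theta^2\le5b$, the usual estimates for $\tail$ give $\Pr[G(\hc_j)\in[\beta,2\beta]]\ge e^{-3b}\tail(\theta)/6$. A field is silent with probability at least $1-k/J\ge1/2$. Summing over the positions of the markers, a table is good with probability at least
\[
\Big(\frac J2\Big)^k\Big(\frac{e^{-3b}\tail(\theta)}{12}\Big)^k\Big(1-\frac kJ\Big)^J\frac{k!}{k^k}=e^{-O(kb)} .
\]
The bound on the length follows from Markov's inequality.

\emph{Error.} Let $\zeta=1-\kappa(v,\hc_i)\le3\|v-\hc_i\|^2/D^2$. It suffices to bound the error probability by $O(\zeta\theta^2/b)$. We may therefore assume $\zeta\le b/(4\theta^2)=g/(4\theta)\le1/400$.

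Let $(U,U')$ be the pair $(G(v),G(\hc_i))$, in either order. Given $U=z$, the variable $U'$ has mean $(1-\zeta)z$ and variance at most $2\zeta$. Since $\zeta\beta\le g/2$, Chebyshev's inequality gives
\begin{equation}\label{eq:near}
\Pr[U'<z_0-g\mid U=z]\le8\zeta/g^2\qquad\text{if }0<z_0\le\beta\text{ and }z\ge z_0 .
\end{equation}

Condition on the positions of the markers in the chosen table. Each field is then a Gaussian field conditioned on being silent or on marking its center. If $f(v)\ne f(\hc_i)$, one of three events occurs.
\begin{enumerate}
\item \emph{The marker of $i$ has $G(v)<\theta+g$.} By \eqref{eq:near} with $z_0=\beta$, this has probability at most $16\zeta/g^2$. The factor two pays for conditioning on the values at the other centers.
\item \emph{A silent field has $G(v)\ge\theta+g$.} By \eqref{eq:near} with $z_0=\theta+g$, an unconditioned field has $G(v)\ge\theta+g$ and $G(\hc_i)<\theta$ with probability at most $8\tail(\theta)\zeta/g^2$. Dividing by the probability of silence and summing over at most $J$ fields gives $16\zeta/g^2$.
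\item \emph{The marker of some $j\ne i$ has $G(v)\ge\theta+g$.} Then $G(v)\ge\theta$ and $W:=G(v)-G(\hc_i)\ge g$. For now, condition only on $G(\hc_j)=z\in[\beta,2\beta]$. Unconditionally $W$ has variance $2\zeta$, so its covariance with $G(\hc_j)$ is at most $\sqrt{2\zeta}$ in absolute value. Thus $\kappa(v,\hc_j)\le1/5$, and \eqref{eq:far} bounds the probability of $G(v)\ge\theta$ by $k^{-12}$.

Given $z$, the normal variable $W$ has mean $O(\theta\sqrt\zeta)$ and variance at most $2\zeta$. Its fourth moment gives $\Pr[W\ge g]=O(\zeta^2\theta^4/g^4)$. The probability of both events is at most the geometric mean of the two bounds, which is $O(k^{-6}\zeta\theta^2/g^2)$. Doubling for the remaining conditioning and summing over $j$ gives $O(\zeta/g^2)$.
\end{enumerate}
The total is $O(\zeta/g^2)=O(\zeta\theta^2/b^2)$, and $b\ge1$.
\end{proof}

\begin{lemma}\label{lem:fine}
Let $\hc_1,\dots,\hc_k$ be grid points, $R>0$ and $0<\gamma\le1$. There is a message of $O(\gamma^{-2}k\log k)$ bits that, with $R$ and the public randomness, determines a map $f$ from the grid to $[k]$. There is also an event $\mathcal F$ of probability at least $0.99$ such that, whenever $\|v-\hc_j\|\ge\|v-\hc_i\|+\gamma R$ for all $j\ne i$,
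\[
\Pr[\mathcal F\text{ and }f(v)\ne i]\le\|v-\hc_i\|^2/R^2 .
\]
\end{lemma}

\begin{proof}
Take $T=\Theta(\gamma^{-2}\log k)$ independent public fields $G_1,\dots,G_T$ with covariance $\kappa(x,y)=e^{-\|x-y\|/R}$. Send the signs $\sigma_{jl}$ of all the values $G_l(\hc_j)$. Let $f(v)$ be the index $j$ that maximizes $Z_j(v)=\frac1T\sum_l\sigma_{jl}G_l(v)$. Note that $\E Z_j(v)=\sqrt{2/\pi}\,\kappa(v,\hc_j)$.

Let $a=\|v-\hc_i\|$. We may assume $a\le R$. Then for $j\ne i$,
\[
\E Z_i(v)-\E Z_j(v)\ge\sqrt{2/\pi}\;e^{-1}(1-e^{-\gamma})>\gamma/6 .
\]
Let $\mathcal F$ be the event that all $k^2$ variables $Z_j(\hc_{j'})$ are within $\gamma/24$ of their means. Each is an average of $T$ independent terms of subgaussian norm $O(1)$, so $\Pr[\mathcal F]\ge0.99$.

If $\mathcal F$ holds and $f(v)\ne i$, then some $Z_j(v)-Z_j(\hc_i)$ deviates from its mean by more than $\gamma/24$. This is impossible if $a=0$. Otherwise, the difference is an average of $T$ independent terms of subgaussian norm $O(\sqrt{a/R})$, because $G_l(v)-G_l(\hc_i)$ has variance at most $2a/R$. With a large enough constant in $T$, a union bound over $j$ gives probability at most $2k\cdot k^{-4R/a}\le e^{-2R/a}\le a^2/R^2$.
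\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Sampling and sending the scale cost $O(s\log(nd\Delta)+\eps^{-1}d\log\Delta\log k)$ bits. Either classifier has $O(k\Psi)$ bits; the coordinator aborts if the index in Lemma \ref{lem:coarse} is too long. Condition on the conclusion of Lemma \ref{lem:struct}. With \eqref{eq:M}, it gives an absolute constant $A_0\ge1$ such that
\begin{equation}\label{eq:sum}
\sum_v\big(\|v-\hc_{\ell^*(v)}\|/D\big)^p\le A_0\,\omega\,\delta n .
\end{equation}
Set $\omega_0=1/(100A_0A)$.

\emph{Case $\omega\le\omega_0$.} Take $b=\max\{1,A(100A_0\omega)^{2/p}\ln k\}$, which is at most $\ln k$. Since $\min\{1,x\}\le x^{p/2}$, Lemma \ref{lem:coarse} and \eqref{eq:sum} bound the expected number of mislabeled points by $(A\ln k/b)^{p/2}A_0\omega\delta n\le\delta n/100$. Markov's inequality finishes this case.

\emph{Case $\omega>\omega_0$.} If $\OPT=0$, every point equals its $\hc_i$, the $\hc_i$ are at least $1$ apart, and $R\le1$. Then Lemma \ref{lem:fine} labels all points correctly with probability at least $0.99$. Otherwise $\OPT\ge1/2$, because the points lie on the grid.

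Put $\Lambda=((1+\omega)M)^{1/p}$. By Lemma \ref{lem:struct} and \eqref{eq:M}, $\E R^p=O(\OPT/(\delta n))=O(\Lambda^p)$. So $R\le A_1\Lambda$ with probability at least $0.99$, for a constant $A_1\ge1$ independent of $K$. Also $\eta\le(1000/K)^{1/p}\Lambda/(1+\omega)$.

Suppose $R\le A_1\Lambda$, and let $v\in C_i^*$ be clear with $d(v,\hat C)\le R$. Then $a:=\|v-c_i\|\le R+\eta\le(A_1+1)\Lambda$. For $j\ne i$, the gap $\|v-c_j\|-a$ exceeds $M$ if $p=1$, and exceeds $M/(2a+\sqrt M)$ if $p=2$. In both cases it is at least
\[
\frac{\Lambda}{(2A_1+3)(1+\omega)} .
\]
For large $K$, this quantity is at least $4\eta$, so at least half of it survives when the $c$'s are replaced by the $\hc$'s. Hence $v$ satisfies the hypothesis of Lemma \ref{lem:fine} with $\gamma=1/(2A_1(2A_1+3)(1+\omega))$.

It follows that the expected number of clear points mislabeled on $\mathcal F$ is at most $\sum_v\min\{1,d(v,\hat C)^p/R^p\}$. We now average this over $S_2$. Let $X_0,\dots,X_{T_2}$ be the values of $d(\cdot,\hat C)^p$ at a uniform point of $V$ and at the points of $S_2$. These are i.i.d., so with the convention $0/0=0$,
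\[
\E\min\{1,X_0/R^p\}\le\E\,\frac{2X_0}{X_0+\dots+X_{T_2}}\le\frac2{T_2+1}\le\frac\delta{200}.
\]
Thus, outside events of total probability $0.03$, at most $\delta n/2$ clear points are mislabeled. Fewer than $\eps n\le\delta n/2$ points are not clear, which completes the proof.
\end{proof}

\section{Communication Complexity Lower Bounds}\label{sec:lower}

We now show that the term $sk\Psi$ cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,k_0>0$ such that the following holds. Let $p\in\{1,2\}$, $s\ge2$, $k\ge k_0$, $\alpha>0$ and $0<\eps\le\delta$, with $\delta+\eps/\alpha\le c_0/k$. Computing a $\delta$-close labeling of a $(1+\alpha,\eps)$-stable instance requires $\Omega(sk\Psi)$ bits, even under the promise that all optimal clusters have size within $1\%$ of $n/k$. The hard instances have $\eps n\ge1$ and
\[
n=O\big(sk(1+\omega)^2/\eps\big),\qquad d=O\big(\log^2k+\omega^2\log(k+\omega)\big),\qquad\Delta=O(k+\omega^2).
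\]
\end{theorem}

The idea is to give one machine many copies of $k$ \emph{sites}, which fixes the centers and their names. The other machines receive \emph{probes}. There are just enough probes that most of them must be labeled correctly. Stability then holds as long as the margin of a probe is a large multiple of $1/\omega$ times its cost. We use three distributions of probes, one for each term of $\Psi$.

Fix a small absolute constant $\xi\le1/4$, to be determined in Lemma \ref{lem:exact}.

\begin{definition}[gadgets and the naming game]
A \emph{gadget} is a random triple $(X,Y,o)$ of sites $X=(x_1,\dots,x_k)$, probes $Y=(y_1,\dots,y_t)$, and an owner map $o:[t]\to[k]$. It has \emph{relative margin} $\Gamma$ if there is an $r>0$ such that, with $m=\Gamma r^p$, the following holds with probability at least $0.9$. For all $j$, all $i\ne o(j)$, and all $i'\ne i''$,
\begin{equation}\label{eq:margin}
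\|y_j-x_{o(j)}\|\le r,\qquad\|y_j-x_i\|^p\ge\|y_j-x_{o(j)}\|^p+m,\qquad\|x_{i'}-x_{i''}\|^p\ge m .
\end{equation}
In the \emph{naming game}, Alice sees $X$, Bob sees $Y$, and they run a deterministic protocol. Alice outputs a permutation $\pi$ of $[k]$, and Bob outputs $\lambda:[t]\to[k]$. They \emph{win} if $\lambda(j)=\pi(o(j))$ for all but at most $\xi t$ indices $j$. The gadget \emph{needs $L$ bits} if every protocol that wins with probability at least $1/4$ has at least $2^L$ possible transcripts.
\end{definition}

We first check that such instances are stable, although the centers may be placed anywhere in $\mathbb R^d$.

\begin{lemma}\label{lem:stable}
Let $V$ consist of $H$ copies of each site and of $N\ge1$ probes satisfying \eqref{eq:margin}. Suppose $\Gamma\ge\alpha$ and $H\ge256(1+1/\Gamma)N$. Let $\ell^*$ give label $i$ to the copies of $x_i$ and to the probes that it owns. Then $\ell^*$ is the unique optimal labeling up to renaming. Every labeling of cost at most $(1+\alpha)\OPT$ is within distance $2\alpha N/\Gamma$ of it.
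\end{lemma}

\begin{proof}
We have $\cost(\ell^*)\le Nr^p$. So it suffices to show that every $\ell$ of cost at most $(1+\alpha)Nr^p$ satisfies
\begin{equation}\label{eq:growth}
\cost(\ell)\ge\cost(\ell^*)+\tfrac m2\,\dist(\ell,\ell^*).
\end{equation}
Let $c_1,\dots,c_k$ be optimal centers for $\ell$. Every site has a center within distance $h$, where $h^p=(1+\alpha)Nr^p/H\le m/256$. The sites are $m^{1/p}$ apart, so these centers are distinct. Rename them so that $\eta:=\max_i\|c_i-x_i\|\le h$. We compare $\ell$ with $\ell^*$, using the centers $c_i$ for both.

If $p=1$, each point on which the labelings differ pays at least $m-2\eta\ge m/2$ more under $\ell$. This proves \eqref{eq:growth}.

If $p=2$, consider such a point, at distance $a$ from its own site. Under $\ell$ it pays more by at least
\[
\big(\sqrt{a^2+m}-\eta\big)^2-(a+\eta)^2\ge m-2\eta(2a+\sqrt m)\ge\tfrac34m-4\eta a .
\]
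Here $a\le r$ for a probe, and $a=0$ for a copy of a site. If $\eta\le\Gamma r/16$, then $4\eta a\le m/4$ and we are done.

Otherwise, the terms $4\eta a$ sum to at most $4\eta rN$. The mean of each cluster of $\ell^*$ is within $Nr/H\le\Gamma r/256\le\eta/2$ of its site. So some $c_i$ is at least $\eta/2$ from the corresponding mean. Serving $\ell^*$ from the centers $c_i$ therefore costs at least $\cost(\ell^*)+H\eta^2/4$. Since $H\eta^2/4\ge4\eta rN$, inequality \eqref{eq:growth} follows.
\end{proof}

\begin{lemma}\label{lem:reduce}
Assume the hypotheses of Theorem \ref{thm:lower}. If a gadget on the grid has relative margin $\Gamma=64/(\xi\omega)$ and needs $L$ bits, then computing a $\delta$-close labeling requires $(s-1)(L-1)/4$ bits. The instances used are stable and balanced as in the theorem, and have $1/\eps\le n\le4st/\eps$.
\end{lemma}

\begin{proof}
Let $u=\lceil16\delta/(\xi\eps)\rceil$ and $N=(s-1)tu$. Let $H$ be the largest integer for which $n=kH+N$ satisfies $\delta n\le\xi N/8$. Since $\delta(1+\omega)=\delta+\eps/\alpha\le c_0/k$, for small $c_0$ we have
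\[
H\ge\frac{\xi(1+\omega)N}{8c_0}-2N\ge256(1+\omega)N\ge256(1+1/\Gamma)N .
\]
By maximality, $\delta n\ge\xi N/16$. This gives the stated range of $n$.

Condition the gadget on \eqref{eq:margin}. Draw $X$, and then draw $s-1$ independent pairs $(Y,o)$ given $X$. Machine $s$ receives $H$ copies of each site. Each other machine receives $u$ copies of each probe in its own $Y$.

We have $\Gamma\ge\alpha$ and $2\alpha N/\Gamma=\xi N\eps/(32\delta)\le\eps n/2$. By Lemma \ref{lem:stable}, the instance is $(1+\alpha,\eps)$-stable. Its cluster sizes lie in $[H,H+N]$, so they are within $1\%$ of $n/k$.

Consider a protocol with communication $W$. Give each site and each probe the most common label among its copies. Suppose the output is $\delta$-close, under a permutation $\pi$. Since $\delta n<H/2$, site $x_i$ gets label $\pi(i)$. At most $2\delta n/u\le\xi(s-1)t/4$ probes get a wrong label. So at most a quarter of the first $s-1$ machines have more than $\xi t$ wrong probes. Also, at most a quarter of them exchange more than $4W/(s-1)$ bits.

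By averaging, there is a fixed machine for which, with probability at least $\frac23\cdot\frac12$, the output is $\delta$-close and neither of these events occurs. Bob plays this machine. Alice samples the other inputs given $X$, and plays the coordinator and all the other machines. They stop after $4W/(s-1)$ bits, so there are at most $2^{4W/(s-1)+1}$ transcripts. On the unconditioned gadget they win with probability at least $0.9/3>1/4$. Fixing all coins gives $4W/(s-1)+1\ge L$.
\end{proof}

Our first gadget has no noise. If Bob held all the sites, both parties could simply sort them, so we give him half. The proof shows that a short protocol would assign nearly complementary label sets to two nearly independent inputs, which happens too rarely.

\begin{lemma}\label{lem:exact}
For small enough $\xi$, there is a gadget in $\{0,\dots,4k\}$ that has every relative margin and needs $\Omega(k)$ bits.
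\end{lemma}

\begin{proof}
Let $t=\lfloor k/2\rfloor$. For each $j\in[t]$, draw a uniform ordered pair $(y_j,y_j')$ of distinct elements of $\{8j-7,\dots,8j\}$. The sites are these $2t$ numbers, together with $0$ if $k$ is odd, listed in increasing order. The probes are $Y=(y_j)$, each owned by the site equal to it. Then \eqref{eq:margin} holds with $m=1$ and any $r>0$.

We view $Y$ and $Y'=(y_j')$ as strings in $[8]^t$. Given $X$, the string $Y$ is uniform on a cube of $2^t$ transversals, and $Y'$ is its antipode. Given $Y$, the string $Y'$ is uniform among $7^t$ possibilities.

Choose $\xi\le1/100$ so that, for large $k$, the number $B=2^{t/100}$ bounds two quantities. One is the size of a Hamming ball of radius $\xi t$ in $[8]^t$. The other is the number of subsets of $[k]$ within symmetric difference $8\xi t+1$ of a given subset. Suppose a protocol with at most $2^L$ transcripts, where $L=\xi^2t/4$, wins with probability at least $1/4$.

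Let $T_\tau(Y)\subseteq[k]$ be the set of labels that Bob outputs on input $Y$ and transcript $\tau$. Define it arbitrarily if $Y$ is inconsistent with $\tau$. Call a set $T$ \emph{heavy for $\tau$} if $T_\tau(Y)=T$ for more than $8^t2^{-t/2}$ strings $Y$, and \emph{light} otherwise. For each $\tau$, at most $2^{t/2}$ sets are heavy.

Fix $X$ and $\tau$. This fixes Alice's permutation $\pi$. For a transversal $Z$, write $\pi(Z)$ for the set of labels that she gives to its sites. The map $Z\mapsto\pi(Z)$ is injective, and a win implies $|T_\tau(Y)\,\triangle\,\pi(Y)|\le2\xi t$. So the probability of winning with a heavy set is at most $2^L\cdot2^{t/2}B\cdot2^{-t}\le1/8$.

Hence the parties win with a light set with probability at least $1/8$. For at least a $1/16$ fraction of the $X$, they do so with conditional probability at least $1/16$. For such an $X$, there is a $\tau$ such that the family $F$ of transversals that produce $\tau$ and win with a light set has density at least $2^{-L-4}\ge e^{-\xi^2t/2}$.

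By Fact \ref{fact:blow}, with conditional probability at least $1/2$ there are $Z,Z'\in F$ within distance $\xi t$ of $Y$ and $Y'$, respectively. Then $T_\tau(Z)$ and $T_\tau(Z')$ are within $4\xi t$ of $\pi(Y)$ and $\pi(Y')$. These last two sets are complementary up to one element. So with probability at least $1/32$, there exist $\tau,Z,Z'$ such that
\begin{itemize}
\item $Z$ and $Z'$ are within distance $\xi t$ of $Y$ and $Y'$, respectively;
\item $T_\tau(Z')$ is light for $\tau$, and is within $8\xi t+1$ of $[k]\setminus T_\tau(Z)$.
\end{itemize}
Now fix $Y$ and count the strings $Y'$ for which this holds. Choose in turn $\tau$, $Z$, the set $T_\tau(Z')$, $Z'$ and $Y'$. There are at most $2^L\cdot B\cdot B\cdot8^t2^{-t/2}\cdot B$ choices. The probability is therefore at most $(2^{0.04}\cdot8/(7\sqrt2))^t\le0.84^t$. For large $k$ this is less than $1/32$, a contradiction.
\end{proof}

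In the second gadget, Bob has a slightly noisy copy of every site, in random order. He can tell his points apart, but the noise makes it costly to agree with Alice on an order. We apply hypercontractivity only to the labels that turn out to be correct. This lets the bound tolerate an error rate much larger than the noise rate.

\begin{lemma}\label{lem:noisy}
Let $8/\log k\le\nu\le1/100$. There is a gadget in $\{\pm1\}^d$, with $d=O(\nu^{-1}\log k)$, that has relative margin $(16\nu)^{-p/2}$ and needs $\Omega(\nu k\log k)$ bits.
\end{lemma}

\begin{proof}
Let the sites be independent and uniform. Let $t=k$, and let $o$ be a uniform permutation. Obtain $y_j$ from $x_{o(j)}$ by flipping each coordinate independently with probability $\nu$.

Take $d$ to be a large constant times $\nu^{-1}\log k$. With probability at least $0.9$, every probe differs from its owner in at most $2\nu d$ coordinates, while all other site--probe and site--site pairs differ in at least $d/3$. Then \eqref{eq:margin} holds with $r^2=8\nu d$ and $m=(d/2)^{p/2}$.

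Consider a protocol with at most $2^L$ transcripts. The inputs that produce a transcript $\tau$ form a rectangle $A^\tau\times B^\tau$. Let $h=\lceil k/2\rceil$. If the parties win, there are sets $I,J\subseteq[k]$ of size $h$ with $o(J)=I$ and $\lambda=\pi\circ o$ on $J$.

Fix $\tau$, $I$ and $J$. For an injection $f:I\to[k]$, let $A_f$ be the set of $X\in A^\tau$ on which Alice's output restricts to $f$. For an injection $g:J\to[k]$, define $B_g\subseteq B^\tau$ in the same way from Bob's output. There are $Q=k!/(k-h)!\ge(k/2)^{k/2}$ injections of each kind. A win with these $\tau,I,J$ means that, for some $f$ and $g$,
\[
X\in A_f,\qquad Y\in B_g,\qquad f\circ o=g\text{ on }J .
\]
The last condition determines $o$ on $J$, so it has probability at most $1/Q$. Given $o$, the strings $X$ and $Y$ are correlated as in Fact \ref{fact:hyper} with $\rho=1-2\nu$, up to a reordering of coordinates that does not change densities. So the three conditions hold together with probability at most $Q^{-1}(\mu(A_f)\mu(B_g))^{1/(1+\rho)}$.

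The sets $A_f$ are disjoint, so H\"older's inequality gives $\sum_f\mu(A_f)^{1/(1+\rho)}\le Q^{\rho/(1+\rho)}$. The same holds for the $B_g$. Summing over $f,g$ and then over $\tau,I,J$,
\[
\Pr[\text{win}]\le2^L\,4^k\,Q^{-(1-\rho)/(1+\rho)}\le2^{L+2k}\,Q^{-\nu}.
\]
If this is at least $1/4$, then $L\ge\frac{\nu k}2\log\frac k2-2k-2\ge\frac18\nu k\log k$.
\end{proof}

In the third gadget, each probe is only slightly closer to its owner than to the other sites. Bob's input then carries no information about the partition that he has to output.

\begin{lemma}\label{lem:weak}
For every integer $w\ge2$, there is a gadget with $t=kw^2$ probes, in dimension $O(w^2\log(kw))$ and with integer coordinates of magnitude at most $w^2$, that has relative margin $1/(4w)$ and needs $\frac14kw^2\log k$ bits. This holds even if $\pi$ may be chosen after seeing $o$ and Bob's output.
\end{lemma}

\begin{proof}
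Let $q=w^2$. Draw independent uniform vectors $u_1,\dots,u_t\in\{\pm1\}^d$. Independently, draw a uniform map $o:[t]\to[k]$ whose fibers all have size $q$. Put $y_j=wu_j$ and $x_i=\sum_{o(j)=i}u_j$.

Take $d$ to be a large constant times $q\log(kq)$. With probability at least $0.9$, for all $i$ and $j$,
\[
\big|\|x_i\|^2-qd\big|\le wd/10,\qquad\big|\langle u_j,x_i\rangle-d\cdot\mathbf 1[o(j)=i]\big|\le d/10 .
\]
The first bound is Bernstein's inequality for the $d$ squared coordinates of $x_i/w$. The second is Hoeffding's inequality for at most $qd$ signs. Each fails with probability at most $2e^{-\Omega(d/q)}$.

Under these bounds, $\|y_j-x_i\|^2$ is at most $2qd-1.7wd$ if $i=o(j)$, and at least $2qd-0.3wd$ otherwise. With $r^2=2qd$, the squared distances differ by at least $0.7r^2/w$, and the distances differ by at least $0.35r/w$. For $i\ne i'$ we have $\langle x_i,x_i-x_{i'}\rangle\ge0.8qd$ and $\|x_i\|^2\le1.05qd$, so $\|x_i-x_{i'}\|\ge r/2$. This proves \eqref{eq:margin} with $\Gamma=1/(4w)$.

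Now fix $Y$. The map $o$ is still uniform among $t!/(q!)^k\ge(k/e)^t$ possibilities. With $2^L$ transcripts, Bob has at most $2^L$ possible outputs. Each output wins for at most $k!\,2^tk^{\xi t}\le2^tk^{t/2}$ maps $o$, allowing every $\pi$. Hence $\Pr[\text{win}]\le2^L(2e)^tk^{-t/2}$. For large $k$, a winning probability of $1/4$ forces $L\ge\frac14t\log k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A gadget with a given relative margin also has every smaller one. We apply Lemma \ref{lem:reduce} to one of the three gadgets.

If $\omega\ge512/\xi$, use Lemma \ref{lem:weak} with $w=\lfloor\xi\omega/256\rfloor$. This gives $\Omega(sk\omega^2\log k)=\Omega(sk\Psi)$.

Otherwise, put $\nu=\min\{1/100,\ (\xi\omega/64)^{2/p}/16\}$. Since $\omega$ is bounded, $\Psi=O(1+\nu\log k)$. If $\nu\ge8/\log k$, Lemma \ref{lem:noisy} gives $\Omega(sk\nu\log k)$. If not, then $\Psi=O(1)$ and Lemma \ref{lem:exact} gives $\Omega(sk)$. The bounds on $n$, $d$ and $\Delta$ can be read off from the lemmas.
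\end{proof}

\begin{remark}[outliers]
The same bound holds with any number $z$ of outliers, on a larger grid and with closeness measured relative to the number of inliers, as in \cite{ABBWW}. Give machine $s$ another $z$ points, very far from each other and from the rest. A near-optimal solution that keeps $j\ge1$ of them must put each in a cluster of its own. It then discards only $j\le k\le H/2$ original points and serves the rest with fewer than $k$ centers. Some site is at distance at least $m^{1/p}/2$ from all those centers, so the cost is at least $Hm/8>(1+\alpha)Nr^p$. Thus every near-optimal solution discards exactly the new points, and the proof goes through unchanged.
\end{remark}

\appendix
\section{Beyond the $\Omega(sk)$ Lower Bound}\label{sec:local}

Some applications only need each machine to group its own points. Following \cite{ABBWW}, we then allow a separate permutation of the labels on each machine. Call a labeling \emph{locally $\delta$-close} if, under the best such permutations, fewer than $\delta n$ points are mislabeled in total. For large $\omega$ this relaxation saves nothing, while for small $\omega$ it removes the term $sk\Psi$.

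\begin{theorem}\label{thm:local}
There are absolute constants $0<\omega_0<\omega_1$ such that the following hold.
\begin{enumerate}
\item Under the hypotheses of Theorem \ref{thm:lower}, if $\omega\ge\omega_1$, then computing a locally $\delta$-close labeling requires $\Omega(sk\omega^2\log k)$ bits.
\item Under the hypotheses of Theorem \ref{thm:upper}, if $\omega\le\omega_0$, then a locally $\delta$-close labeling can be computed with $O(s\log(nd\Delta)+\eps^{-1}d\log\Delta\log k)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $\omega_1=512/\xi$. In the proof of Lemma \ref{lem:reduce}, let $\pi$ be the best permutation for Bob's machine. The bound on the number of wrong probes is unchanged, and Lemma \ref{lem:weak} allows this choice of $\pi$.

For the second part, take $\omega_0$ from the proof of Theorem \ref{thm:upper}. Run the first two steps of Algorithm 1 and send only $D$ to the machines. Each machine finds a largest subset of its points on which the relation ``distance less than $D/2$'' is an equivalence relation with at most $k$ classes. It gives these classes distinct labels, and labels its remaining points arbitrarily.

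Assume the conclusion of Lemma \ref{lem:struct}, and call $v$ \emph{far} if $\|v-\hc_{\ell^*(v)}\|\ge D/4$. By \eqref{eq:sum}, at most $16A_0\omega\delta n$ points are far. Two points that are not far lie in the same optimal cluster exactly when their distance is less than $D/2$. So on each machine the points that are not far form a feasible subset, and the machine leaves out no more points than it has far points. On the points that are neither far nor left out, its partition agrees with the optimal one. The total error is at most $32A_0\omega\delta n<\delta n$.
\end{proof}

\end{document}
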